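# Lower Bounds for Solving Linear-Constrained Finite-Sum Problems in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds are proved for linear-constrained convex problems whose dual is an average of $n$ smooth functions of $d$ variables. The PDASGD algorithm of Xie, Luo, and Huo solves such problems with $O(n\sqrt\kappa)$ component gradients, where $\kappa$ is a normalized inverse accuracy. Its guarantee concerns only the *mean* of the output, so the known finite-sum lower bounds do not apply to it. For $d\ge n\ge3$ and $\kappa$ above an absolute constant, we show that the smallest fixed query budget achieving this guarantee is $\Theta(\min\{d,n\sqrt\kappa\})$. The lower bound needs only an integrability condition and allows any variance. Under the smoothness conditions that those authors identify in optimal transport (OT), where $d=n$, three passes suffice. We prove that this saving has a price. For large $\kappa\le n$, a budget of $cn\sqrt\kappa/\ln\kappa$ forces the normalized variance to be $\exp(\Omega(n\ln^2\kappa/\kappa))$. The lower bounds concern these function classes, rather than OT instances themselves.

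## 1 Introduction

Entropy-regularized optimal transport (OT) is a strongly convex problem with linear constraints, and its semi-dual is an average of $n$ smooth functions. Xie, Luo, and Huo [17] use this structure in their primal-dual accelerated stochastic gradient algorithm, PDASGD. They first prove a rate for general linear-constrained problems. It amounts to $O(n\sqrt\kappa)$ component gradients, with $\kappa$ defined in Section 2. They then isolate smoothness conditions that explain their $\tilde O(n^2/\epsilon)$ bound for OT.

We ask how far the general rate can be improved. The form of the guarantee matters here. For the random output $\hat x$, Theorem 1 of [17] bounds $f(\mathbb E\hat x)-f^*$ and $\|A\mathbb E\hat x-b\|_2$. An algorithm can satisfy these bounds while being inaccurate on every run. For quadratic components, this freedom already saves a factor of $\sqrt n$ (Remark 1).

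We prove three results, for algorithms with a fixed query budget and for sufficiently large $\kappa$.

1. For $d\ge n\ge3$, accuracy in the mean requires $\Omega(\min\{d,n\sqrt\kappa\})$ queries, whatever the variance (Theorem 1). Thus PDASGD is optimal up to a constant when $d\ge n\sqrt\kappa$.
2. A determinant estimator uses $2n+d$ queries at every accuracy (Theorem 2). Hence the first bound is tight for all $d\ge n$.
3. Under the conditions that [17] extracts from OT, and for $\kappa\le n$, beating PDASGD by more than a factor of order $\ln\kappa$ forces superpolynomial variance. Algorithms that are accurate with probability $2/3$ cannot achieve such a saving at all (Theorem 3).

A small statistical distance between two hard distributions is not enough for Theorem 1, because an algorithm can multiply its output by a huge factor on a rare event. We construct two distributions whose transcripts have *exactly* the same law, although their solutions differ. Each hard component hides one sign in the determinant of an orthogonal matrix. The signs are shares of a secret, and one further convex component decodes that secret.

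### 1.1 Related Work

The closest earlier results fall into three categories.

(1) *Finite-sum lower bounds.* Woodworth and Srebro [16] prove a bound of order $n\sqrt\kappa$ for all randomized algorithms, in a dimension much larger than the number of queries. See also [1, 13]. Han, Xie, and Zhang [12] work in low dimension by distributing the links of Nesterov's chain [14] over the components. They assume linear-span iterates and randomly sampled indices. Quantum lower bounds in high dimension appear in [18] and [15, Section 10.31.1]. All these results require the returned point itself to be accurate.

(2) *Matrix-vector lower bounds.* Bounds linear in the dimension are known for a single quadratic [9]. Augustino et al. [4] and Childs [11] obtain quantum lower bounds by hiding the sign of a determinant. In [4], that sign controls an extreme eigenvalue associated with a random orthogonal matrix. Zhou and Suzuki [19] use the exact indistinguishability of the two components of the orthogonal group for Gaussian sampling. We use the same hiding mechanism. Our additions are the transfer of each sign to a dual coordinate and the convex decoder, which makes the costs of the components add up. The use of codes follows secret sharing and bounded indistinguishability [8].

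(3) *Bias reduction.* Multilevel estimators [3, 7] obtain small bias at a small expected cost. Our budget holds on every run. Theorem 2 adapts the Jacobian weighting of the Kac–Rice formula [5].

Theorem 3 combines our decoder with a distributed chain, as in [12], and with a variant of the wall function of Bubeck et al. [10]. Table 1 compares the bounds.

**Table 1:** Numbers of component gradients.

| Result | What must be accurate | Scope | Bound |
|---|---|---|---|
| [16] | the output | very large $d$ | $\Omega(n\sqrt\kappa)$ |
| [12] | the output | restricted algorithms | $\Omega(n\sqrt\kappa)$ |
| PDASGD [17] | its mean | Assumption 1 | $O(n\sqrt\kappa)$ |
| Theorem 1 | its mean | Assumption 1, $d\ge n$ | $\Omega(\min\{d,n\sqrt\kappa\})$ |
| Theorem 2 | its mean | Assumption 1 | $2n+d$ |
| Theorem 3 | the output, or its mean with polynomial variance | Assumption 2, $\kappa\le n$ | $\Omega(n\sqrt\kappa/\ln\kappa)$ |

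### 1.2 Notations and Definitions

We write $z_+=\max\{z,0\}$, $\mathbf 1$ for an all-ones vector, and $\mathbf e_j$ for a standard basis vector. The variance of a random vector is $\operatorname{Var}(\hat x)=\mathbb E\|\hat x-\mathbb E\hat x\|_2^2$. Constants are not optimized.

**Definition 1.** A differentiable convex function $F$ is $L$-smooth w.r.t. $\|\cdot\|$ if $F(u+v)\le F(u)+\langle\nabla F(u),v\rangle+L\|v\|^2/2$ for all $u,v$.

Let $\Delta_v^2F(u)=F(u+v)+F(u-v)-2F(u)$. We use two elementary facts.

- A finite convex function with $\Delta_v^2F(u)\le L\|v\|^2$ for all $u,v$ is $L$-smooth.
- If $F=\min_zF_z$ and $\Delta_v^2F_z\le c(v)$ for all $z$, then $\Delta_v^2F\le c(v)$. To see this, use the minimizer at $u$ in all three terms.

### 1.3 Organization

Section 2 specifies the problems and the algorithms. Section 3 gives the main lower bound, and Section 4 gives the matching upper bound. Section 5 treats the smoothness conditions arising from OT. Section 6 lists what remains open. The proofs are in the Appendix.

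## 2 Problem Formulation

### 2.1 Linear-constrained Problems and Their Duals

Let $f_1,\dots,f_n$ be proper, closed, strongly convex functions on $\mathbb R^d$. We consider

$$\min_{x=(x_1,\dots,x_n)}\ f(x)=\frac1n\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\qquad Ax:=\frac1n\sum_{i=1}^nx_i=b.\tag{1}$$

The dual objective is $\phi=\frac1n\sum_i\phi_i$, where

$$\phi_i(\lambda)=\max_{x_i}\{\langle\lambda,x_i-b\rangle-f_i(x_i)\}.$$

Denote the maximizer by $x_i(\lambda)=\nabla\phi_i(\lambda)+b$. Then

$$\nabla\phi(\lambda)=Ax(\lambda)-b,\qquad f(x(\lambda))=\langle\lambda,\nabla\phi(\lambda)\rangle-\phi(\lambda).\tag{2}$$

If $\lambda^*$ minimizes $\phi$, the optimal value of (1) is $f^*=-\phi(\lambda^*)$. Any smooth convex functions $\phi_i$ arise in this way, by taking $b=0$ and letting $f_i$ be the conjugate of $\phi_i$. We describe all hard instances by their duals.

**Assumption 1.** Each $\phi_i$ is $L$-smooth w.r.t. $\|\cdot\|_2$. Some minimizer satisfies $\|\lambda^*\|_2\le B$ and $\phi(0)-\phi(\lambda^*)\le LB^2/n$.

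The last condition balances the two terms in [17, Theorem 1]. The next assumption is the setting of [17, Corollary 2], with a common upper bound for the smoothness parameters.

**Assumption 2.** We have $d=n$. Each $\phi_i$ is $L$-smooth w.r.t. $\|\cdot\|_2$, and $\phi$ is $L$-smooth w.r.t. $\|\cdot\|_\infty$. Some minimizer satisfies $\|\lambda^*\|_\infty\le R$. We set $B=\sqrt nR$.

Assumption 2 implies Assumption 1. For entropic OT with penalty $\eta$ and uniform row marginal, its smoothness conditions hold with $L=5/\eta$ [17, Proposition 2].

### 2.2 $\epsilon$-approximation in the Mean

We call $x$ an *$\epsilon$-solution* if

$$f(x)-f^*\le\epsilon\qquad\text{and}\qquad\|Ax-b\|_2\le\epsilon/B.$$

Put $\kappa=LB^2/(n\epsilon)$. Under Assumption 2, this is $LR^2/\epsilon$.

An algorithm knows $b$ and the parameters. A query $(i,\lambda)$ returns $\phi_i(\lambda)$ and $x_i(\lambda)$. An algorithm with *budget* $T$ makes at most $T$ queries on every run. Its queries and output are arbitrary measurable functions of its random coins and earlier answers.

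**Definition 2.** An algorithm is *$\epsilon$-accurate in the mean* on a class if $\mathbb E\hat x$ is an $\epsilon$-solution for every instance. We also require $\mathbb E\|\hat x\|_2$ to be bounded on each set of instances on which $\|x(0)\|_2$ is bounded.

The integrability condition only permits averaging over instances. Its bound may depend arbitrarily on all parameters. The fixed budget is essential: running an algorithm with probability $p$, dividing its output by $p$, and otherwise returning zero makes the expected cost arbitrarily small.

Rescaling the argument and values of $\phi$ preserves $\kappa$ and $\operatorname{Var}(\hat x)/(LB)^2$. We may therefore choose convenient values of $L$ and $B$ in the lower bounds.

## 3 The Lower Bound

We first describe a construction shared by both lower bounds. We then specify its components and state the main theorem.

### 3.1 Sharing a Secret among the Components

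**Lemma 1.** For every $M\ge1$, there are nonempty sets $\mathcal C_+,\mathcal C_-\subset\{\pm1\}^M$ with two properties.

- Under the uniform distribution on either set, any $M/100$ or fewer coordinates are independent uniform signs.
- Elements of different sets differ in at least $M/4$ coordinates.

Fix $\gamma=10^{-3}$.

**Definition 3.** A *gadget* consists of a linear functional $\rho$ and nonnegative convex functions $H^{\omega,s}$, indexed by a random seed $\omega$ and a sign $s$, such that:

- **(G1)** $\min\{4,(\rho(u)-s)^2\}\le H^{\omega,s}(u)+Z(\omega)$ for all $u$, where $Z\ge0$ and $\mathbb EZ\le\gamma$.
- **(G2)** For every $\omega,s$, some $u$ satisfies $|\rho(u)|\le1$ and $H^{\omega,s}(u)\le\gamma$.

Thus, minimizing a gadget pulls $\rho$ toward its sign. Take disjoint coordinate blocks $\lambda^{(0)},\dots,\lambda^{(M)}$ of $\lambda$, and put $\rho_a=\rho(\lambda^{(a)})$ for $a\ge1$. Let $t=\langle\zeta,\lambda\rangle$, where $\zeta\ne0$ is supported on block $0$. Define

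$$K=\operatorname{conv}\{(c,\theta):\theta\in\{\pm1\},\ c\in\mathcal C_\theta\},\qquad \Psi(\lambda)=\min_{(\rho',t')\in K}\Big\{\sum_{a=1}^M(\rho_a-\rho'_a)^2+M(t-t')^2\Big\}.$$

For a secret $\theta\in\{\pm1\}$, draw $s$ uniformly from $\mathcal C_\theta$ and draw independent seeds $\omega_a$. The instance has $b=0$ and

$$n\phi(\lambda)=\sum_{a=1}^MH^{\omega_a,s_a}(\lambda^{(a)})+\Psi(\lambda)+\gamma Mt^2.\tag{3}$$

Its last two components are $\phi_{n-1}=\Psi$ and $\phi_n=\gamma Mt^2$. These do not depend on the random choices. We write $\mathbb E_\theta$ for expectation over this instance and the algorithm's coins.

The secret can be read from the linear functional

$$\tau(x)=\frac{\langle\zeta,x_n\rangle}{2\gamma M\|\zeta\|_2^2}.$$

**Lemma 2.** Every instance (3) has $\inf n\phi\le5M$. Suppose it has a minimizer with $\|\lambda^*\|_2\le B$, and that $n\epsilon\le\gamma M/32$. Put $t^*=\langle\zeta,\lambda^*\rangle$ and $\bar Z=\frac1M\sum_aZ(\omega_a)$. Then

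$$|t^*-\theta|\le5\sqrt{6\gamma+4\bar Z}.$$

Moreover, $|\tau(x)-t^*|\le1/4$ for every $\epsilon$-solution $x$. Likewise, $|\langle\zeta,\lambda\rangle-t^*|\le1/4$ whenever $\phi(\lambda)-\phi(\lambda^*)\le\epsilon$.

Suppose these hypotheses hold for every instance drawn. Jensen's inequality bounds the average of $|t^*-\theta|$ by $5\sqrt{10\gamma}=1/2$. Hence accuracy in the mean implies

$$\mathbb E_+\tau(\hat x)-\mathbb E_-\tau(\hat x)\ge\tfrac12.\tag{4}$$

On the other hand, a few shares carry no information about the secret.

**Lemma 3.** Suppose a simulator uses randomness independent of $s$, reads entries of $s$ adaptively, and reproduces the law of the algorithm's output given $s$. Let $\mathcal B$ be the event that it reads more than $M/100$ entries. For every statistic $\chi$ of the output that is integrable under both secrets,

$$\mathbb E_+[\chi\,1_{\mathcal B^c}]=\mathbb E_-[\chi\,1_{\mathcal B^c}].$$

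### 3.2 Our Hard Instance

Let $m$ be odd, let $U$ be Haar distributed on $SO(m)$, and set $Q=\operatorname{diag}(s,1,\dots,1)U$. For $u=(\rho,y)\in\mathbb R\times\mathbb R^{m-1}$, define

$$H(u)=\Lambda m\Big(\|Q(1,y)-(\rho,y)\|_2^2+\delta^2\|y\|_2^2\Big),\qquad\Lambda=\frac{16}{\gamma^2},\quad\delta=\frac\gamma{\Lambda m}.\tag{5}$$

Every rotation in odd dimension has a fixed axis. Projecting the residual in (5) onto this axis ties $\rho$ to $s=\det Q$. Nevertheless, fewer than $m/2$ queries reveal nothing about $s$.

### 3.3 Complexity Analysis

**Theorem 1.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $d\ge n\ge3$ and $\kappa\ge\kappa_0$. Every algorithm that is $\epsilon$-accurate in the mean under Assumption 1 has budget

$$T\ge c\min\{d,\ n\sqrt\kappa\}.$$

**Remark 1.** Quadratic instances cannot prove Theorem 1. If every $x_i(\cdot)$ is affine, take a deterministic accelerated primal-dual method with fixed step sizes. Replace each full gradient by a freshly sampled component gradient. Replace each primal evaluation by $n$ times one uniformly chosen block, with the other blocks set to zero. The recursion is affine, so the mean of the output is the deterministic output. Its cost is only $O(\sqrt{LB^2/\epsilon})=O(\sqrt{n\kappa})$. In our instance, all components except the known decoder $\Psi$ are quadratic.

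## 4 A Determinant Improves the Complexity

The dimension in Theorem 1 cannot be removed. Algorithm 1 guesses a dual point, tests it, and compensates for the probability of passing the test. A Jacobian determinant supplies the correct weight, and each column of the Jacobian needs only one further query.

**Algorithm 1** Determinant estimator

1. Set $\mu=\epsilon/(8B^2)$, $\beta=\epsilon/(4dLB^2)$, and $\nu=\beta\mu B/(L\sqrt d)$.
2. Draw $\lambda$ uniformly from $\{\|\lambda\|_2\le3B\}$. Compute $x(0)$ and $x(\lambda)$.
3. For $j=1,\dots,d$, independently draw a uniform index $i_j$ and $\xi_j\sim N(0,I_d)$. Set
$$J_j=\mu\mathbf e_j+\frac{\langle\xi_j,\mathbf e_j\rangle}{\nu}\big(x_{i_j}(\lambda+\nu\xi_j)-x_{i_j}(\lambda)\big).$$
4. Set $W=\big(\frac{3}{(1+\beta)\mu}\big)^d\det[J_1,\dots,J_d]$ if $\|\nabla\phi(\lambda)+\mu\lambda\|_2\le\mu B$. Otherwise set $W=0$.
5. **Output:** $\hat x=x(0)+W(x(\lambda)-x(0))$.

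**Theorem 2.** Under Assumption 1, for $0<\epsilon\le LB^2$, Algorithm 1 is $\epsilon$-accurate in the mean. It makes $2n+d$ nonadaptive queries, and

$$\mathbb E\|\hat x-x(0)\|_2^2\le9nL^2B^2(48dn\kappa)^{2d}.$$

**Corollary 1.** Under Assumption 1, for $d\ge n\ge3$ and $\kappa\ge\kappa_0$, the smallest budget for $\epsilon$-accuracy in the mean is $\Theta(\min\{d,n\sqrt\kappa\})$.

**Remark 2.** Algorithm 1 serves to determine the query complexity. Applied to OT, its individual outputs need not be nonnegative, so it is not a practical OT solver.

## 5 The Smoothness Conditions of the OT Problem

Under Assumption 2, Theorem 2 reduces the $O(n\sqrt\kappa)$ queries of [17, Corollary 2] to $3n$. The next theorem shows that every substantial improvement must have a very large variance.

**Theorem 3.** There are absolute constants $c,\kappa_1>0$ with the following property. Let $\kappa_1\le\kappa\le n$, and consider an algorithm with budget $T\le cn\sqrt\kappa/\ln\kappa$.

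(a) If it is $\epsilon$-accurate in the mean under Assumption 2, then some instance satisfying that assumption has

$$\operatorname{Var}(\hat x)\ge(LR)^2\exp\!\Big(\frac{cn\ln^2\kappa}{\kappa}\Big).$$

(b) It cannot return an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 2. The same holds for returning a dual point with $\phi(\hat\lambda)-\phi(\lambda^*)\le\epsilon$.

**Remark 3.** The exponential factor is at least $\exp(c\ln^2n)$ throughout the stated range. For a sufficiently large fixed $\kappa$, Theorems 2 and 3 place the best normalized variance at budget $3n$ between $e^{\Omega(n)}$ and $e^{O(n\ln n)}$.

**Remark 4.** For OT, $\kappa$ is of order $\|C\|_\infty^2/\epsilon^2$ up to logarithms, where $C$ is the cost matrix. A component gradient costs $O(n)$ operations. In the range of Theorem 3, the smoothness conditions alone therefore cannot support a polynomial improvement on the gradient count behind $\tilde O(n^2/\epsilon)$, if the output must be accurate with constant probability. This is not a lower bound for OT itself, where one exact query reveals a row of $C$.

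## 6 Discussions

We have determined the query complexity of the guarantee of [17], under Assumption 1 and for $d\ge n$, up to absolute constants. Three questions remain under Assumption 2. We do not know whether the factor $\ln\kappa$ in the budget of Theorem 3 is necessary. That theorem does not address $\kappa>n$. Finally, our upper and lower bounds on the logarithm of the variance separate as $\kappa$ grows.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

*Proof.* For $M<100$, take $\mathcal C_\pm=\{\pm\mathbf 1\}$. Otherwise, consider a uniformly random binary matrix with $\lfloor M/10\rfloor\ge0.09M$ rows and $M$ columns.

The entropy bound gives at most $2^{0.081M}$ nonempty sets of at most $M/100$ columns. Each sums to zero with probability at most $2^{-0.09M}$. Hence there is a matrix in which all such sets are linearly independent. Its row space, and each coset of that space, has the first property.

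The Hamming balls of radius $M/4$ around this row space cover at most $2^{0.1M}2^{0.82M}<2^M$ points. Take the row space and the coset of an uncovered point, and convert bits to signs. ∎

### A.2 Proof of Lemma 2

*Proof.* Evaluate (3) at the points from (G2), with $t=\theta$. Since $(s,\theta)\in K$, we have $\Psi\le\sum_a(\rho_a-s_a)^2$ there. Each term is at most $4$, and therefore at most $\gamma+Z(\omega_a)$ by (G1). Thus

$$\inf n\phi\le M\min\{5,\ 3\gamma+\bar Z\}.\tag{6}$$

Now evaluate at $\lambda^*$, and let $(\rho',t')\in K$ attain the minimum in $\Psi$. Since $|\rho'_a|\le1$,

$$(\rho'_a-s_a)^2\le2\min\{4,(\rho_a-s_a)^2\}+2(\rho_a-\rho'_a)^2.$$

Summing and using (G1) and (6), we obtain

$$\|\rho'-s\|_2^2\le2M\bar Z+2n\phi(\lambda^*)\le M(6\gamma+4\bar Z).$$

Write $(\rho',t')$ as a convex combination of the points defining $K$. The total weight on $\mathcal C_{-\theta}$ is $|t'-\theta|/2$. Every sign vector $c$ satisfies $\langle s,s-c\rangle\ge0$, and those in $\mathcal C_{-\theta}$ satisfy $\langle s,s-c\rangle\ge M/2$. Therefore

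$$|t'-\theta|\le\frac4M\langle s,s-\rho'\rangle\le4\sqrt{6\gamma+4\bar Z}.$$

Also, $|t^*-t'|\le\sqrt{3\gamma+\bar Z}$ by (6). This proves the bound on $t^*$.

For an $\epsilon$-solution $x$,

$$\sum_{i=1}^n\big(f_i(x_i)+\phi_i(\lambda^*)-\langle x_i,\lambda^*\rangle\big)=n\big(f(x)-f^*-\langle\lambda^*,Ax\rangle\big)\le2n\epsilon.$$

Every summand is nonnegative. The function $f_n$ is finite only on multiples of $\zeta$, and the last summand equals $\gamma M(\tau(x)-t^*)^2$. Hence $|\tau(x)-t^*|\le1/4$.

Finally, $n\phi-\gamma Mt^2$ is convex, so $n(\phi(\lambda)-\phi(\lambda^*))\ge\gamma M(t-t^*)^2$. This gives the dual statement. ∎

### A.3 Proof of Lemma 3

*Proof.* Fix the simulator's randomness. It becomes a decision tree on $s$. By Lemma 1, a leaf reached after reading $j\le M/100$ distinct entries has probability $2^{-j}$ under either secret. Sum over these leaves and apply Fubini's theorem. ∎

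## B Proof of Theorem 1

### B.1 A Lemma

**Lemma 4.** The function (5) is a gadget and is $10\Lambda m$-smooth w.r.t. $\|\cdot\|_2$. The answers to its first $(m-1)/2$ adaptive queries can be simulated exactly without knowing $s$.

*Proof.* The linear part of the residual has operator norm at most $2$. Thus the Hessian has norm at most $2\Lambda m(4+\delta^2)\le10\Lambda m$.

*Property (G1).* Since $m$ is odd, $U$ has a nonzero fixed space. Choose a uniform unit vector $w$ in that space and include it in the seed. By invariance of Haar measure under orthogonal conjugation, $w$ is uniform on the unit sphere.

The residual in (5) has the same norm as $U(1,y)-(s\rho,y)$, whose inner product with $w$ is $w_1(1-s\rho)$. Hence

$$H(u)\ge\Lambda mw_1^2(\rho-s)^2.$$

Take $Z=4$ if $\Lambda mw_1^2<1$, and $Z=0$ otherwise. For $m\ge3$, the density of $w_1$ is at most $\sqrt m/2$, so $\mathbb EZ\le4/\sqrt\Lambda=\gamma$. For $m=1$, we have $Z=0$.

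*Property (G2).* The lower right block of $Q$ has norm at most one. Therefore the system

$$Q(1,y)=(\rho,(1+\delta)y)$$

has a solution. Orthogonality gives $\rho^2+(2\delta+\delta^2)\|y\|_2^2=1$. It follows that $|\rho|\le1$ and

$$H(u)=2\Lambda m\delta^2\|y\|_2^2\le\Lambda m\delta=\gamma.$$

*Simulation.* A query can be answered with one product by $Q$ and one by $Q^\top$. Any sequence of such products specifies an isometry from a subspace $V$ onto a subspace $V'$. Each product raises their dimension by at most one. By induction and Haar invariance, the conditional law of $Q$ is uniform over the orthogonal extensions of this isometry with determinant $s$.

Suppose $\dim V\le m-2$. The group $SO(V'^\perp)$ preserves this conditional law and acts transitively on the unit sphere of $V'^\perp$. For a unit vector $v\perp V$, the answer $Qv$ is therefore uniform on that sphere, for either $s$. The same argument applies to $Q^\top$. Thus the first $m-1$ products can be sampled without $s$. ∎

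### B.2 Proof of Theorem 1

*Proof.* Set $\kappa_0=5760\Lambda^2/\gamma^3$. Let $m$ be the largest odd integer not exceeding $\min\{d/n,\sqrt{\kappa/\kappa_0}\}$. It is at least one third of that minimum.

Use (3) with $M=n-2$ and one copy of (5) in each of the first $M$ components. Block $0$ is one coordinate, with $t=\lambda^{(0)}/\sqrt M$. This uses $Mm+1\le d$ coordinates.

We verify Assumption 1 for every realization, with

$$L=10\Lambda m,\qquad B^2=6\Lambda nm/\gamma^2.$$

The gadgets are $L$-smooth by Lemma 4, and the last two components are $2$-smooth. The objective is coercive in the used coordinates, so it has a minimizer whose unused coordinates vanish. The bound $\min n\phi\le5M$ gives

$$\sum_a\|y_a\|_2^2\le\frac{5M\Lambda m}{\gamma^2},\qquad\Big(\sum_a\rho_a^2+Mt^2\Big)^{1/2}\le\sqrt{2M}+\sqrt{5M}$$

at this minimizer. Hence $\|\lambda^*\|_2\le B$. Moreover, $\phi\ge0$ and $\phi(0)\le\Lambda m+2\le LB^2/n$.

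By the choice of $m$,

$$\epsilon=\frac{LB^2}{n\kappa}=\frac{60\Lambda^2m^2}{\gamma^2\kappa}\le\frac\gamma{96}.$$

Since $M\ge n/3$, Lemma 2 applies. The vectors $x(0)$ are uniformly bounded over these instances. Thus $\tau(\hat x)$ is integrable under both secrets, and (4) holds.

Suppose $T\le Mm/200$. Given $s$, the matrices are independent. They remain conditionally independent during the run, since each answer concerns at most one of them. Simulate each gadget by Lemma 4. When gadget $a$ receives its $(m+1)/2$-th query, read $s_a$ and sample its matrix from the conditional law.

This simulator reads at most $2T/(m+1)\le M/100$ signs. Lemma 3 gives $\mathbb E_+\tau(\hat x)=\mathbb E_-\tau(\hat x)$, contradicting (4). Therefore

$$T>\frac{Mm}{200}\ge\frac1{1800}\min\{d,\ n\sqrt{\kappa/\kappa_0}\}.\qquad∎$$

## C Proofs of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

*Proof.* Put $G(\lambda)=\nabla\phi(\lambda)+\mu\lambda$ and $\mathcal A=\{\lambda:\|G(\lambda)\|_2\le\mu B\}$. For $\lambda\in\mathcal A$, strong monotonicity gives

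$$\mu\|\lambda-\lambda^*\|_2\le\|G(\lambda)-G(\lambda^*)\|_2\le2\mu B.$$

Thus $\|\lambda\|_2\le3B$. By (2),

$$\|Ax(\lambda)-b\|_2\le4\mu B=\frac\epsilon{2B},\qquad f(x(\lambda))-f^*\le\mu B\|\lambda\|_2-\mu\|\lambda\|_2^2\le\epsilon.\tag{7}$$

Also, $f(x(0))\le f^*$ and $\|Ax(0)-b\|_2\le LB$.

Let $G_\nu(\lambda)=\mathbb EG(\lambda+\nu\xi)$, where $\xi\sim N(0,I_d)$. This is the gradient of an infinitely differentiable, $\mu$-strongly convex function. Hence it is a diffeomorphism of $\mathbb R^d$ with positive Jacobian determinant. Moreover,

$$\|G_\nu(\lambda)-G(\lambda)\|_2\le L\nu\sqrt d=\beta\mu B.\tag{8}$$

Gaussian integration by parts gives $\mathbb E[J_j\mid\lambda]=\partial_jG_\nu(\lambda)$. The columns are conditionally independent, so

$$\mathbb E\big[\det[J_1,\dots,J_d]\mid\lambda\big]=\det DG_\nu(\lambda).$$

Writing $v_d$ for the volume of the unit ball, we obtain

$$\mathbb E\hat x=x(0)+\int_{\mathcal A}\big(x(\lambda)-x(0)\big)w(\lambda)\,d\lambda,\qquad w(\lambda)=\frac{\det DG_\nu(\lambda)}{v_d((1+\beta)\mu B)^d}.$$

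By (8), $G_\nu(\mathcal A)$ contains the centered ball of radius $(1-\beta)\mu B$ and is contained in that of radius $(1+\beta)\mu B$. A change of variables gives

$$1\ge\int_{\mathcal A}w\ge\Big(\frac{1-\beta}{1+\beta}\Big)^d\ge1-2d\beta.$$

Thus $\mathbb E\hat x$ is an average of points satisfying (7) and of $x(0)$, with weight at most $2d\beta$ on the latter. Jensen's inequality yields

$$f(\mathbb E\hat x)-f^*\le\epsilon,\qquad\|A\mathbb E\hat x-b\|_2\le\frac\epsilon{2B}+2d\beta LB=\frac\epsilon B.$$

Finally, $\|J_j\|_2\le\mu+L\|\xi_j\|_2^2$ and $\mu\le L/8$, so $\mathbb E[\|J_j\|_2^2\mid\lambda]\le(2Ld)^2$. Hadamard's inequality gives

$$\mathbb EW^2\le(6Ld/\mu)^{2d}=(48dn\kappa)^{2d}.$$

Since $\|x(\lambda)-x(0)\|_2^2\le9nL^2B^2$, the moment bound follows. It also implies the integrability condition. ∎

### C.2 Proof of Corollary 1

*Proof.* Theorem 1 gives the lower bound, and Theorem 2 gives the budget $2n+d\le3d$.

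For the other upper bound, run PDASGD for $S$ epochs with $n$ inner steps each. Each epoch uses at most $4n$ queries. Let $\bar x$ be the mean output. After dropping a nonnegative term, [17, Lemma 1] states that every fixed $\lambda$ satisfies

$$f(\bar x)-f^*-\langle A\bar x-b,\lambda\rangle\le\frac{2n(\phi(0)-\phi(\lambda^*))+9L\|\lambda\|_2^2}{n\sum_{j=0}^{S-1}(j+4)/2}.$$

Choosing $\lambda$ of norm $2B$ opposite to the residual gives

$$f(\bar x)-f^*+2B\|A\bar x-b\|_2\le152\kappa\epsilon/S^2.$$

Duality gives $f(\bar x)-f^*\ge-B\|A\bar x-b\|_2$. Therefore $S=\lceil13\sqrt\kappa\rceil$ suffices. The integrability condition holds because the algorithm takes finitely many steps with Lipschitz gradients. ∎

## D Proof of Theorem 3

### D.1 A Second Gadget

For an odd integer $k=2h+1$, put

$$p=\ln k,\qquad\alpha=\frac1{10\sqrt k},\qquad g=\lceil2000k\ln k\rceil,\qquad r=kg.$$

Choose the largest odd $k$ with $1152\,rp\le\gamma\kappa$, and set $M=\lfloor n/(2r)\rfloor$. For $\kappa_1$ sufficiently large,

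$$k=\Theta\Big(\frac{\sqrt\kappa}{\ln\kappa}\Big),\qquad M=\Theta\Big(\frac{n\ln\kappa}\kappa\Big),\qquad\frac n4\le Mr\le\frac n2,\qquad r\le k^3.\tag{9}$$

Since $\kappa\le n$, both $k$ and $M$ may be assumed larger than any fixed constant.

A block $u$ consists of groups $u_1,\dots,u_k\in\mathbb R^g$. On each group, use the normalized inner product $\langle v,v'\rangle_g=v^\top v'/g$ and its norm $|v|_g$. Draw independent uniform vectors $\sigma_1,\dots,\sigma_{k-1}\in\{\pm1\}^g$, and define

$$y_0=1,\qquad y_j=\langle\sigma_j,u_j\rangle_g\quad(0<j<k),\qquad y_k=\rho(u)=\langle\mathbf 1,u_k\rangle_g.$$

The *links* are $\ell_j=y_{j-1}-y_j$ for $1\le j\le k$, except that the middle link is $\ell_{h+1}=y_h-sy_{h+1}$.

To conceal the links, for $j<k$ let

$$P_j=\operatorname{conv}\big(\{v:|v|_g\le\alpha\}\cup\{\pm\sigma_j\}\big),\qquad D(u)=\Big(\sum_{j<k}\operatorname{dist}_g(u_j,P_j)^p\Big)^{1/p}.$$

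Define $\psi_0=8\alpha^2D^2$ and, for $1\le j\le k$,

$$\psi_j(u)=\min_{z\ge0}\Big\{z^2+(4\alpha D(u)-z)_+^2+(|\ell_j(u)|-2\alpha^2-z)_+^2\Big\}.$$

These functions are convex, by joint convexity in $(u,z)$. For $v\ge0$, the minimum of $z^2+(v-z)_+^2$ is $v^2/2$, attained at $z=v/2$. Consequently,

$$\psi_j\ge\max\Big\{\psi_0,\ \tfrac12(|\ell_j|-2\alpha^2)_+^2\Big\},\qquad\psi_j=\psi_0\ \text{ whenever }\ |\ell_j|\le2\alpha^2+2\alpha D.\tag{10}$$

The gadget has $r$ components. Draw an independent uniform injection $\pi:\{1,\dots,k\}\to\{1,\dots,r\}$. Component $\pi(j)$ is $4k\psi_j$, and all others are $4k\psi_0$. Let $H$ be their sum, with seed $(\sigma,\pi)$.

Telescoping gives $|\rho-s|\le\sum_j|\ell_j|$. By Cauchy–Schwarz and (10),

$$(\rho-s)^2\le8k^2\alpha^4+2k\sum_j(|\ell_j|-2\alpha^2)_+^2\le\gamma+H.$$

Thus (G1) holds with $Z=\gamma$. For (G2), take $u_j=\sigma_j$ for $j\le h$, $u_j=s\sigma_j$ for $h<j<k$, and $u_k=s\mathbf 1$. Then $\rho=s$ and $H=0$.

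Use $M$ such gadgets in (3). Let block $0$ have $Mg$ coordinates, and let $t$ be their average. This uses $M(r+g)\le n$ coordinates and $Mr+2\le n$ components. The remaining components are zero.

### D.2 Two Lemmas

**Lemma 5.** Every such instance satisfies Assumption 2 with $L=9p$ and $R=1$.

*Proof.* Put $N(v)=(\sum_{j<k}|v_j|_g^p)^{1/p}$. For $p\ge2$, the norm of $L_p$ satisfies [6]

$$\|u+v\|^2+\|u-v\|^2\le2\|u\|^2+2(p-1)\|v\|^2.$$

The same holds for $N$, since Euclidean spaces embed isometrically in $L_p$. Hence the squared $N$-distance to a closed convex set has second differences at most $2(p-1)N(v)^2$.

The function $D$ is the $N$-distance to $\prod_jP_j$. For fixed $z$, the function $(D-z/(4\alpha))_+$ is the distance to a neighborhood of that set. By the second fact in Section 1.2, each component of a gadget has second differences at most

$$2pN(v)^2+8k\,\dot\ell_j(v)^2.$$

Here $\dot\ell_j$ is the linear part of its link, and the last term is absent if it has no link. We have

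$$N(v)^2\le\min\{\|v\|_2^2/g,\ e^2\|v\|_\infty^2\},\qquad\dot\ell_j(v)^2\le\min\{2\|v\|_2^2/g,\ 4\|v\|_\infty^2\}.$$

Similarly, the second differences of $\Psi$ and of $\gamma Mt^2$ are each at most $\min\{2\|v\|_2^2/g,\ 4M\|v\|_\infty^2\}$.

Thus every component is $1$-smooth w.r.t. $\|\cdot\|_2$. Their sum is smooth w.r.t. $\|\cdot\|_\infty$ with parameter at most

$$M(2e^2pr+32k^2+8)\le17pMr\le9pn.$$

It remains to locate a minimizer. Given any $\lambda$, clip each $y_j$ and $t$ to $[-1,1]$. Replace the corresponding group or block by the clipped value times $\sigma_j$ or $\mathbf 1$, and set unused coordinates to zero. This makes $D=0$ and increases none of $|\ell_j|$, $\Psi$, and $t^2$. So it does not increase $\phi$, and a minimizer exists in the unit cube. ∎

**Lemma 6.** If $T\le10^{-5}Mrk$, there is a simulator as in Lemma 3 with $\mathbb P(\mathcal B\mid s)\le2k^{-M/200}$ for every $s$.

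*Proof.* Call group $j<k$ *quiet* at $u$ if $|y_j|\le\alpha|u_j|_g$. In that case, for $u_j\ne0$, the set $P_j$ lies in the halfspace $\{v:\langle v,u_j\rangle_g\le\alpha|u_j|_g\}$. It also contains the ball of radius $\alpha$. Therefore

$$\operatorname{dist}_g(u_j,P_j)=(|u_j|_g-\alpha)_+,\qquad|y_j|\le\alpha^2+\alpha D(u).\tag{11}$$

These statements also hold for $u_j=0$. For a fixed $u$, Hoeffding's inequality bounds the probability that some group is not quiet by $2ke^{-g\alpha^2/2}\le2k^{-9}$.

*The simulator.* It draws all seeds and keeps track of what has been revealed. Each gadget starts *closed*, at stage $q=0$. At stage $q<h$:

- The unrevealed vectors are $\sigma_{q+1},\dots,\sigma_{k-q-1}$.
- The locations of the first $q$ and last $q$ links are revealed.
- Links $q+1$ and $k-q$ are called the *frontier links*.

To *open* a gadget means to read its sign and reveal its whole seed. A query to a closed gadget is processed as follows.

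1. If an unrevealed group is not quiet, declare an *accident* and open the gadget.
2. Otherwise, declare a *hit* if the queried component holds a frontier link. On a hit, or on the $\lceil r/4\rceil$-th query of the stage, reveal both frontier locations and $\sigma_{q+1},\sigma_{k-q-1}$. Then increase $q$ by one, and open the gadget if $q=h$.

After this processing, the revealed information determines the answer. This is clear for an open gadget. For a closed one, the queried component holds no link, a revealed link, or a link joining two quiet groups.

In the last case, (10) and (11) give $\psi_j(u)=\psi_0(u)$. Since $\psi_j\ge\psi_0$ everywhere and both are differentiable, their gradients also agree at $u$. So only $\psi_0$ and the revealed links need to be evaluated.

In these functions, replace each unrevealed $P_j$ by the ball of radius $\alpha$. This gives a differentiable upper bound that depends only on revealed information. By (11), it agrees with the true function at $u$. It therefore has the same gradient there.

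*Conditional probabilities.* Fix $s$ and the algorithm's coins. Condition on everything revealed and on all previous test outcomes. The seeds of different gadgets remain independent.

In a closed gadget, the unrevealed vectors are conditioned only on being quiet at the earlier queries to that gadget. There are at most $rk$ such queries. Under the product distribution, this condition has probability at least $1-2rk^{-8}\ge1/2$. The next query thus causes an accident with conditional probability at most $4k^{-9}$.

The unrevealed part of $\pi$ is conditioned only on its frontier locations avoiding the components queried in the current stage. Each frontier location is therefore uniform on at least $r-k-r/4\ge r/2$ possibilities. A hit has conditional probability at most $4/r$.

*Counting opened gadgets.* Let $X$ and $Y$ count all hits and accidents. At most $4T/r$ stages end by reaching their query limit. Since $h\ge k/3$, the number of opened gadgets is at most

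$$Y+\frac3k\Big(X+\frac{4T}r\Big).$$

This is at most $M/100$ if $X<Mk/1200$ and $Y<M/200$.

Suppose each of $T$ successive events has conditional probability at most $\varrho$. For $z\ge eT\varrho$, a union bound over subsets shows that at least $z$ occur with probability at most $(eT\varrho/z)^z$. Using $T\le10^{-5}Mrk$ and $r\le k^3$, we get

$$\mathbb P(X\ge Mk/1200)\le e^{-Mk/1200},\qquad\mathbb P(Y\ge M/200)\le k^{-M/200}.$$

For large $k$, their sum is at most $2k^{-M/200}$. ∎

### D.3 Proof of Theorem 3

*Proof.* Use the instances above with $L=9p$ and $R=1$. Then $\epsilon=9p/\kappa\le\gamma/(128r)$, so $n\epsilon\le\gamma M/32$ and Lemma 2 applies. By (9), the budget satisfies Lemma 6 when $c$ is small enough.

(a) Let $V$ be the largest value of $\mathbb E\tau(\hat x)^2$ over this finite set of instances. By (4), Lemma 3, Lemma 6, and Cauchy–Schwarz,

$$\frac12\le\mathbb E_+[\tau(\hat x)1_{\mathcal B}]-\mathbb E_-[\tau(\hat x)1_{\mathcal B}]\le2\sqrt{2k^{-M/200}V}.$$

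Thus $V\ge k^{M/200}/32$. On each instance, $|t^*|\le1$, so $|\mathbb E\tau(\hat x)|\le5/4$. Since $\|\zeta\|_2^2=1/(Mg)$, an instance attaining $V$ satisfies

$$\frac{\operatorname{Var}(\hat x)}{(LR)^2}\ge\frac{4\gamma^2M}{81gp^2}\Big(\frac{k^{M/200}}{32}-2\Big)\ge k^{M/400}.$$

The last inequality holds because $k$ and $M$ are large. By (9), $M\ln k=\Theta(n\ln^2\kappa/\kappa)$, which proves (a).

(b) Here $\bar Z=\gamma$, so Lemma 2 gives $|t^*-\theta|\le1/2$ on every instance. Let $\chi$ be the sign of $\tau(\hat x)$ for a primal output, or of $\langle\zeta,\hat\lambda\rangle$ for a dual output. A successful run has $\chi=\theta$.

Success probability $2/3$ would therefore imply $\mathbb E_+\chi-\mathbb E_-\chi\ge2/3$. Lemmas 3 and 6 bound this difference by $4k^{-M/200}<2/3$, a contradiction. ∎
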